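# A Short Proof That Tokenization Makes Unigram Models Near-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A unigram model over characters can describe a Markov source very poorly. Rajaraman, Jiao and Ramchandran (2024) showed that tokenization removes this obstacle. If all transition probabilities are at least $\delta$, a dictionary of $d$ tokens, which can be learnt from data, brings the cross-entropy loss of a unigram model within a factor $1/(1-\varepsilon)$ of optimal, where $\varepsilon=\log(1/\delta)/(0.99\log d)$. We give a short elementary proof. Append to each token the character that follows it. The extended tokens cover each transition of the text once, and this bounds the loss string by string, with no analysis of the token process. The proof covers every $d$ for which $\varepsilon<1$, and it needs a training set of size only polylogarithmic in $d$.

## 1 Introduction

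A language model reads its input through a tokenizer, which cuts a string into words from a fixed dictionary. Dependence between the characters inside a token is absorbed by the dictionary. A model that treats tokens as independent may therefore be accurate even when the characters are strongly dependent.

The main theorem of Rajaraman et al. (2024, Theorem 4.1) quantifies this for Markov sources. Their proof first establishes almost sure limits for the token frequencies of the greedy encoder. It then uses the Shannon–McMillan–Breiman theorem to bound the loss through the limiting token distribution. Finally, it controls that distribution by analyzing the random growth of a Lempel–Ziv–Welch (LZW) dictionary.

This paper proves the theorem without any of these three steps. The contributions are the following.

1. We bound the unigram loss of a prefix-closed dictionary by an inequality that holds for every string (Lemma 3.2).
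2. We apply it to an explicit dictionary, and learn that dictionary from counts of adjacent character pairs. This gives the full theorem for every admissible $d$, from $O_\delta(\log^4 d)$ characters in place of $\widetilde O_\delta(d)$. By comparison, the union bound in the earlier proof becomes nontrivial only when $d^{0.01}$ exceeds a power of $1/\delta$.
3. The same inequality gives a short proof of the earlier guarantee for LZW itself (Theorem 3.5). The main theorem does not depend on this.

The whole proof of the main theorem is in Appendix A.

### 1.1 Related Work

The formulation and the theorem are due to Rajaraman et al. (2024). We also borrow their fixed-length toy tokenizer, which we use for nearly uniform sources, and their plan of showing that LZW learns every sufficiently likely word. Fesharaki et al. (2026) study greedy encoding with prefix-closed dictionaries and convert a character predictor into a token predictor with the same asymptotic loss. Their predictor conditions on earlier tokens. Lemma 3.2 is a conversion of a similar kind for a model with no context.

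Our dictionary comes from variable-to-fixed length coding. Growing a tree at its most likely leaf is the construction of Tunstall (1967), and comparing its lightest and heaviest leaves is the classical way to analyze it (Jelinek and Schneider, 1972). Savari and Gallager (1997) treat Markov sources with a separate tree for each state. We use the internal nodes of such trees as a single dictionary. Internal nodes also carry codewords in Yamamoto and Yokoo (2001). Extending a parsed phrase by the next character is the update rule of Welch (1984), which we use as an accounting device. Our contribution is to combine these ideas into a direct proof with the stated constant at every dictionary size.

**Notation.** Logarithms are natural. The alphabet $\mathcal A$ has $K\ge2$ characters, the case $K=1$ being trivial. Words and their prefixes are nonempty, and $|u|$ is the length of $u$. Constants in $O_\delta$ are polynomial in $1/\delta$, and $\widetilde O_\delta$ also hides powers of $\log d$.

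## 2 Formulation

Every dictionary $\mathsf{Dict}$ in this paper is a finite set of words, called tokens, which contains $\mathcal A$ and is closed under taking prefixes. The encoder $\mathsf{enc}$ is greedy: it repeatedly removes the longest prefix of the remaining string that is a token. Decoding is concatenation.

A unigram model $Q\in\mathcal Q_{1\text{-gram}}$ has the form
$$Q(t_1,\dots,t_N)=Q_\#(N)\prod_{i=1}^N Q_{\rm tok}(t_i),$$
where $Q_\#$ and $Q_{\rm tok}$ are probability distributions on the positive integers and on $\mathsf{Dict}$. For a fresh source string $s$ of length $m$, the normalized cross-entropy loss is
$$\mathcal L(Q\circ\mathsf{enc})=\limsup_{m\to\infty}\frac1m\,\mathbb E\log\frac1{Q(\mathsf{enc}(s))}.$$
Bounding the upper limit spares us any discussion of convergence. We write $\mathcal L^\star(\mathsf{Dict})$ for the infimum of this loss over $Q\in\mathcal Q_{1\text{-gram}}$.

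### 2.1 Data generating process

The following standing hypothesis is Assumption 4.2 of Rajaraman et al. (2024).

**Assumption 2.1.** The source is a Markov chain on $\mathcal A$ with kernel $P$, stationary distribution $\pi$, and $\delta=\min_{a,b}P(b|a)>0$.

The initial distribution is arbitrary. Note that $K\le1/\delta$ and $P(b|a)\le1-\delta\le e^{-\delta}$.

For a Markov kernel $R$ with positive entries, put
$$H_R=\sum_{a,b}\pi(a)P(b|a)\log\frac1{R(b|a)}=\lim_{i\to\infty}\mathbb E\log\frac1{R(s_{i+1}|s_i)}. \tag{1}$$
The two expressions agree because the law of $s_i$ tends to $\pi$. The entropy rate of the source is $H=H_P$. Since relative entropy is nonnegative, $H_R\ge H$, and the optimal loss over all models is $\min_{Q'}\mathcal L(Q')=H$.

## 3 Unigram models under tokenization

**Theorem 3.1.** *Let the source satisfy Assumption 2.1. Fix $\beta\in(0,1)$ and an integer $d\ge2$ such that*
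$$\varepsilon=\frac{\log(1/\delta)}{\beta\log d}<1.$$
*There is a tokenizer with at most $d$ tokens for which some $Q\in\mathcal Q_{1\text{-gram}}$ satisfies*
$$\mathcal L(Q\circ\mathsf{enc})\le\frac1{1-\varepsilon}\,\min_{Q'}\mathcal L(Q'). \tag{2}$$
*With probability at least $1-d^{-\log d}$, such a tokenizer can be learnt from $O\big((1-\beta)^{-2}\delta^{-6}\log^4d\big)$ consecutive source characters. The learner knows neither $P$ nor $\delta$.*

Taking $\beta=0.99$ gives both assertions of Theorem 4.1 of Rajaraman et al. (2024). General $\beta$ covers their footnote that $0.99$ may be replaced by any constant below $1$.

**Key insight.** Suppose that a string is cut as $abc\mid de\mid fg\mid h\cdots$. Extend each token by one character, obtaining $abcd,\ def,\ fgh,\dots$. Each transition of the string lies in exactly one of these words. Once its first character is given, each word can thus be charged its exact Markov probability, without reference to the previous token. The only overhead is to name that first character again, at a cost of $\log K$. If every extended token is unlikely, the overhead is a small fraction of the total.

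### 3.1 From patterns in the source to small loss

Fix a kernel $R$ with positive entries. It will be either $P$ or an estimate of $P$. The *weight* of a word $u$ is its probability under $R$ given its first character:
$$w(u)=\prod_{j=2}^{|u|}R(u_j|u_{j-1}).$$
Single characters have weight $1$. An *exit* of $\mathsf{Dict}$ is a word $tb\notin\mathsf{Dict}$ with $t\in\mathsf{Dict}$ and $b\in\mathcal A$.

**Lemma 3.2.** *If every exit has weight at most $\theta<1$, then*
$$\mathcal L^\star(\mathsf{Dict})\le\Big(1+\frac{\log K}{\log(1/\theta)}\Big)H_R.$$

**Interpretation.** A dictionary that contains all heavy words has small loss. We never need to know how often any token is used.

### 3.2 A Tunstall-type tokenizer

The lemma suggests spending the budget on the heaviest words. For sources close to uniform, plain blocks suffice.

**Definition 3.3.** Let all entries of $R$ be at least $\gamma>0$, and let $d>1/\gamma$, so that $d>K$. Define $\mathsf{Dict}(R,\gamma)$ as follows.

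* If $K\gamma\le1/2$, take for each $a\in\mathcal A$ the $\lfloor d/K\rfloor$ heaviest words beginning with $a$, with ties broken arbitrarily.
* If $K\gamma>1/2$, take all words of length at most $r$, where $r$ is the largest integer with $K+\dots+K^r\le d$.

Extending a word multiplies its weight by at most $1-\gamma$. The dictionary is therefore well defined and prefix-closed. It contains $\mathcal A$ and has at most $d$ tokens.

*An example.* If $R$ repeats the previous bit with probability $0.9$, and $\gamma=0.1$ and $d=12$, the tokens are the runs $0^j$ and $1^j$ with $1\le j\le6$.

**Lemma 3.4.** *If all entries of both $P$ and $R$ are at least $\gamma>0$, and $d>1/\gamma$, then*
$$\mathcal L^\star(\mathsf{Dict}(R,\gamma))\le\Big(1+\frac{\log(1/\gamma)}{\log(\gamma d)}\Big)H_R=\frac{H_R}{1-\log(1/\gamma)/\log d}.$$

The existence assertion of Theorem 3.1 is the case $R=P$. The learning assertion is the case in which $R$ is the empirical kernel, with the gap between $\beta$ and $1$ absorbing the estimation error. See Appendix A.

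### 3.3 The LZW tokenizer

The LZW tokenizer (Ziv and Lempel, 1978; Zouhar et al., 2023), in the form analyzed by Rajaraman et al. (2024), starts with no tokens. It repeatedly removes from the training string the shortest prefix that is not yet a token, and makes this *phrase* a token.

**Theorem 3.5.** *For each $\beta\in(0,1)$ there is a $d_0(\beta)$ with the following property. If $d\ge\max\{d_0(\beta),\delta^{-4/(1-\beta)}\}$, then with probability at least $1-d^{-(\log d)/2}$, the LZW dictionary learnt from $d$ characters satisfies*
$$\mathcal L^\star(\mathsf{Dict})\le\Big(1+\frac{\log K}{\beta\log d}\Big)H.$$

For $\varepsilon<1$ the factor is at most $1+\varepsilon<1/(1-\varepsilon)$, so this recovers Theorem 4.5 of Rajaraman et al. (2024). The proof is in Appendix B.

## 4 Open Questions

Rajaraman et al. (2024) ask whether the dependence on $\delta$ can be replaced by a dependence on entropies of the source. We do not settle this. The bound in Lemma 3.2 does not involve $\delta$, but our estimate of the exit weights does. It would also be interesting to have an analogue of Lemma 3.2 for byte-pair encoding, whose dictionaries need not be prefix-closed.

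## References

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.

A. J. Fesharaki, M. Rami, and A. Tchamkerten. Effective context in transformers: An analysis of fragmentation and tokenization. arXiv:2605.13485, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

F. Jelinek and K. Schneider. On variable-length-to-block coding. *IEEE Trans. Inf. Theory*, 18(6):765–774, 1972.

N. Rajaraman, J. Jiao, and K. Ramchandran. Toward a theory of tokenization in LLMs. arXiv:2404.08335, 2024. Conference version: An analysis of tokenization: Transformers under Markov data, *NeurIPS*, 2024. Statement numbers refer to the arXiv version.

S. A. Savari and R. G. Gallager. Generalized Tunstall codes for sources with memory. *IEEE Trans. Inf. Theory*, 43(2):658–668, 1997.

B. P. Tunstall. *Synthesis of noiseless compression codes*. PhD thesis, Georgia Institute of Technology, 1967.

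T. A. Welch. A technique for high-performance data compression. *Computer*, 17(6):8–19, 1984.

H. Yamamoto and H. Yokoo. Average-sense optimality and competitive optimality for almost instantaneous VF codes. *IEEE Trans. Inf. Theory*, 47(6):2174–2184, 2001.

J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Trans. Inf. Theory*, 24(5):530–536, 1978.

V. Zouhar, C. Meister, J. L. Gastaldi, L. Du, M. Sachan, and R. Cotterell. Tokenization and the noiseless channel. *ACL*, 2023.

---

# Appendix

## A Proofs of Lemmas 3.2 and 3.4 and Theorem 3.1

We first dispose of the length factor and the last token. Write $\mathsf{enc}(s)=(t_1,\dots,t_N)$. For any probability distribution $q$ on $\mathsf{Dict}$,
$$\mathcal L^\star(\mathsf{Dict})\le\limsup_{m\to\infty}\frac1m\,\mathbb E\sum_{i<N}\log\frac1{q(t_i)}. \tag{3}$$
Indeed, take $Q_\#(j)=1/(j(j+1))$ and $Q_{\rm tok}=(1-\xi)q+\xi/|\mathsf{Dict}|$. Since $N\le m$, the loss on $s$ exceeds the sum in (3) by at most $m\log\frac1{1-\xi}+O(\log m)$ for fixed $\xi\in(0,1)$. Let $m\to\infty$ and then $\xi\to0$.

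### A.1 Proof of Lemma 3.2

Run the chain with kernel $R$ from a character $a$. Exactly one prefix of its trajectory is an exit. Hence
$$\text{the exits beginning with }a\text{ have total weight }1. \tag{4}$$
It follows that
$$q(t)=\frac1K\sum_{b:\ tb\notin\mathsf{Dict}}w(tb)$$
is a probability distribution on $\mathsf{Dict}$.

For $i<N$, let $u_i$ be $t_i$ followed by the first character of $t_{i+1}$. Since the encoder is greedy, $u_i$ is an exit. Thus $q(t_i)\ge w(u_i)/K$ and $w(u_i)\le\theta$. With $c=1+\log K/\log(1/\theta)$, this gives
$$\log\frac1{q(t_i)}\le\log K+\log\frac1{w(u_i)}\le c\,\log\frac1{w(u_i)}.$$
Each transition of $s$ lies in exactly one of $u_1,\dots,u_{N-1},t_N$, so $w(s)\le\prod_{i<N}w(u_i)$. Therefore, for every string $s$,
$$\sum_{i<N}\log\frac1{q(t_i)}\le c\,\log\frac1{w(s)}.$$
By (1), the right side has expectation $c\,mH_R+o(m)$. Now apply (3). ∎

### A.2 Proof of Lemma 3.4

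**Case I: $K\gamma\le1/2$.** Put $g=\lfloor d/K\rfloor$. Let a heaviest exit have weight $\theta$ and first character $a$, and consider only words beginning with $a$. There are $g$ tokens. They have $Kg$ one-character extensions, of which $g-1$ are tokens, so there are $(K-1)g+1$ exits.

Each token weighs at least $\theta$, so each exit weighs at least $\gamma\theta$. By (4), $\theta+(K-1)g\,\gamma\theta\le1$. Since $\gamma Kg\ge\gamma(d-K)\ge\gamma d-1$, Bernoulli's inequality gives
$$\frac1\theta\ge1+\Big(1-\frac1K\Big)(\gamma d-1)\ge(\gamma d)^{1-1/K}.$$
Also $K\le2^{K-1}$, so $K^{K/(K-1)}\le2K\le1/\gamma$. Hence
$$\frac{\log K}{\log(1/\theta)}\le\frac{\log K^{K/(K-1)}}{\log(\gamma d)}\le\frac{\log(1/\gamma)}{\log(\gamma d)},$$
and Lemma 3.2 gives the claim.

**Case II: $K\gamma>1/2$.** Write $1/\gamma=K(1+x)$ with $0\le x<1$. Every row of $P$ is a mixture in which the uniform distribution has coefficient $K\gamma$. By concavity of entropy, $H\ge K\gamma\log K$, and so $\log K\le(1+x)H_R$.

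The encoder cuts $s$ into blocks of length $r$, apart from the last token. Use $q(t)=w(t)/K$ on words of length $r$. By (1) and (3),
$$\mathcal L^\star(\mathsf{Dict})\le\frac{\log K+(r-1)H_R}{r}\le\Big(1+\frac xr\Big)H_R.$$
Maximality of $r$ gives $d<2K^{r+1}$, so $\gamma d\le d/K\le(2K)^r$. As $2^x\le1+x$ on $[0,1]$,
$$(\gamma d)^{x/r}\le(2K)^x\le K(1+x)=1/\gamma.$$
Thus $x/r\le\log(1/\gamma)/\log(\gamma d)$, as required. ∎

### A.3 Proof of Theorem 3.1

It suffices to obtain $\mathcal L^\star(\mathsf{Dict})<H/(1-\varepsilon)$, since the strict inequality yields a model $Q$ satisfying (2). The hypothesis $\varepsilon<1$ gives $d>1/\delta\ge K\ge2$. Also $H\ge\delta$, because every entry of $P$ is at most $e^{-\delta}$.

**Existence.** Lemma 3.4 gives $\mathcal L^\star(\mathsf{Dict}(P,\delta))\le H/(1-\beta\varepsilon)<H/(1-\varepsilon)$.

**Learning.** Given training characters $X_0,\dots,X_{n+1}$, let $N_{ab}$ count the indices $1\le i\le n$ with $X_iX_{i+1}=ab$, and let $N_a=\sum_bN_{ab}$. The learner computes
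$$R(b|a)=\frac{N_{ab}}{N_a},\qquad\eta=\frac{1-\beta}{5\log d},\qquad\gamma=e^{-\eta}\min_{a,b}R(b|a).$$
It returns $\mathsf{Dict}(R,\gamma)$, or $\mathcal A$ if this is undefined. For the analysis, put $\tau=\eta\delta^3/4$ and suppose that $n\ge8\tau^{-2}\log^2d$. This is the sample size claimed.

The Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) states that a supermartingale with $S_0=0$ and increments in $[-1,1]$ satisfies $\Pr(S_n\ge\tau n)\le e^{-\tau^2n/2}$. Apply it to the $K+2K^2\le d^3$ supermartingales
$$\delta n-N_a\qquad\text{and}\qquad\pm\big(N_{ab}-P(b|a)N_a\big).$$
All of them are below $\tau n$, except with probability at most $d^{3-4\log d}\le d^{-\log d}$. When they are, $N_a\ge\delta n/2$ and $|R(b|a)/P(b|a)-1|\le2\tau/\delta^2=\eta\delta/2$. Hence
$$\Big|\log\frac{R(b|a)}{P(b|a)}\Big|\le\eta\delta\qquad\text{for all }a,b.$$

In particular $e^{-2\eta}\delta\le\gamma\le\delta$, and $\gamma$ bounds the entries of both kernels from below. Put $\lambda=1+3\eta$. Using $H\ge\delta$ and $\log(1/\delta)\ge\log2>2/3$, we get
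$$H_R\le H+\eta\delta\le\lambda H,\qquad\frac{\log(1/\gamma)}{\log d}\le\frac{\log(1/\delta)+2\eta}{\log d}\le\lambda\beta\varepsilon.$$
The same lower bound on $\log(1/\delta)$ gives $3\eta<(1-\beta)\varepsilon$. So $\lambda\big(1-(1-\beta)\varepsilon\big)<1$, which rearranges to $1-\lambda\beta\varepsilon>\lambda(1-\varepsilon)>0$. Thus $d>1/\gamma$, and Lemma 3.4 yields
$$\mathcal L^\star(\mathsf{Dict}(R,\gamma))\le\frac{\lambda H}{1-\lambda\beta\varepsilon}<\frac H{1-\varepsilon}.\qquad∎$$

## B Analysis of LZW: Proof of Theorem 3.5

Take $R=P$ and $\theta=d^{-\beta}$, and call a word *heavy* if its weight exceeds $\theta$. Single characters are heavy, and an LZW dictionary is prefix-closed. By Lemma 3.2, it suffices to show that every heavy word becomes a token. Throughout, $d$ is sufficiently large in terms of $\beta$.

Put $\ell=\lceil\delta^{-1}\log^2d\rceil$ and $M=\lfloor d/\ell^2\rfloor$. Heavy words have length less than $\ell$, since $w(u)\le e^{-\delta(|u|-1)}$. The words of any fixed length have total weight $K$, so there are at most $K\ell/\theta\le d^3$ heavy words.

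Run LZW on an infinite source string, and group its first $\ell M$ phrases into rounds $0,\dots,\ell-1$ of $M$ phrases each. The end of a phrase is a stopping time. Given the text up to that point, with last character $a$, the remaining text therefore begins with $u$ with probability $P(u_1|a)\,w(u)$.

**The rounds fit in the dataset.** A phrase longer than $\ell$ begins with an earlier token of length $\ell$. There are fewer than $d$ such tokens, and each comes next with conditional probability at most $e^{-\delta\ell}\le d^{-\log d}$. So, except with probability at most $d^{2-\log d}$, all $\ell M$ phrases have length at most $\ell$. They then lie within the first $d$ characters.

**The rounds learn every heavy word.** Call a heavy word of length $j$ *late* if it is not a token at the end of round $j$. Suppose that $u$ is a shortest late word, of length $j$. Its proper prefixes are heavy, so they are all tokens before round $j$ begins.

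Whenever the proper prefixes of $u$ are tokens and $u$ is not, the next phrase equals $u$ exactly when the remaining text begins with $u$. After round $0$, this has conditional probability at least $\delta\theta$. For a fixed $u$, the probability of having and missing this chance at all $M$ steps of round $j$ is at most $e^{-\delta\theta M}$. Hence a late word exists with probability at most $d^3e^{-\delta\theta M}$.

Finally, $\delta\ge d^{-(1-\beta)/4}$ gives
$$\delta\theta M\ge\frac{\delta^3d^{1-\beta}}{8\log^4d}\ge\frac{d^{(1-\beta)/4}}{8\log^4d}.$$
The two failure probabilities therefore sum to at most $d^{-(\log d)/2}$ for $d\ge d_0(\beta)$. ∎
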